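# Divide-and-Conquer Tensor Train Approximation of Incoherent Tensors from a Nearly Optimal Number of Entries

Claude

*Autonomous unpublished manuscript*

## Abstract

Skeletonized methods build a tensor-train (TT) approximation from a small part of a tensor. For a tensor of order $d$ and mode size $n$ with $\mu$-incoherent unfoldings, Hayes, Qiu, and Shi bound the error of a rank-$r$ method that reads $\tilde O(dn\mu^2r^2)$ entries. Their bound contains a factor of at least $(2\sqrt n)^{d-1}$. In this paper, we show that exponential growth really occurs for their algorithm, and we remove it by joining the cores along a balanced binary tree. If the dominant right singular subspaces of the unfoldings are incoherent, an adaptive algorithm reads $\tilde O(dn\mu r^2)$ entries and, with high probability, meets the TTSVD error bound up to an absolute constant. If the left subspaces are also incoherent, a dimension parallel algorithm reads $\tilde O(dn\mu^2r^2)$ entries chosen in advance. With high probability, its error is at most an absolute constant times the sum of the best rank-$r$ errors of the unfoldings. No spectral gap or small-noise condition is needed. For $d,r\ge3$, $\mu\ge8$, and $n\ge\mu r$, we prove that the two entry counts are optimal up to logarithmic factors, among adaptive and nonadaptive algorithms respectively.

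## 1 Introduction

A tensor $\mathcal X$ of order $d$ and mode size $n$ has $n^d$ entries, usually too many to store or even to read. The tensor-train (TT) format with ranks $r$ needs only $O(dnr^2)$ numbers. Let $\Delta_k$ be the best rank-$r$ Frobenius error of the $k$th unfolding of $\mathcal X$. The TTSVD algorithm [2] has error at most
$$\Delta:=\Big(\sum_{k=1}^{d-1}\Delta_k^2\Big)^{1/2},$$
which is within a factor $\sqrt{d-1}$ of the best possible. However, TTSVD and its sketched variants [8, 9] need access to the whole tensor.

Interpolation-based methods such as TT-cross [3] read few entries, and their guarantees are weaker. The entrywise bounds in [4, 5] require maximum-volume pivots. The Frobenius bounds in [6] raise a quantity that depends on the conditioning of the pivots to a power of about $\log_2d$. The weighted least squares method of [7] assumes that its empirical principal subspaces are quasi-optimal, and its constant is exponential in the depth of the dimension tree, which is $d-1$ for the TT format. For matrices, uniform skeletons are accurate under incoherence [12], and adaptive sampling removes the need for incoherence on one side [10, 11]. The tensor completion bound in [10] is exponential in the order.

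Hayes, Qiu, and Shi [1] oversample a given skeleton uniformly and connect the cores by oblique projections. They call this a projection enhanced interpolation-based decomposition (PEID). Their main result [1, Theorem 3.1] assumes that the dominant right singular subspaces of the unfoldings have coherence $\mu$, that the computed bases have coherence $\mu_U$, and that the retained rows lose no rank. With $p\gtrsim\max\{\mu,\mu_U\}\,r\log(r/\delta)$ extra indices, their algorithm TT-PEID-Par reads $O(dn(r+p)^2)$ entries. The theorem states that, with probability at least $1-3(d-1)\delta$,
$$\|\mathcal X-\tilde{\mathcal X}\|_F\le\sum_{k=1}^{d-1}\Big(2\sqrt{\tfrac{(r+p)n}{p}}\Big)^k\Big[\min\{\beta_k,(1+c_1\delta^{-1/2})\Delta_k\}+\theta_k\Delta_k\Big].\tag{1}$$
Here $\beta_k$ is a skeleton error, and $\theta_k\ge1$ is a data-dependent norm for which no a priori bound is given.

Two obstacles separate (1) from the TTSVD bound.

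1. Unweighted samples distort norms. An error at one pivot can be copied to exponentially many entries.
2. Each oblique projection may amplify earlier errors. A loss of $1+\gamma$ per core gives a factor $(1+\gamma)^d$. Taking $\gamma\approx1/d$ controls this factor, but makes the number of entries superlinear in $d$.

We address them as follows.

- We rescale the samples and keep each joining operator close to a contraction. This is done either by a norm constraint or by leverage score sampling from the cores already computed.
- We join the cores along a balanced binary tree, so that each error is amplified only $O(\log d)$ times. The tree only orders the computation. The output is an ordinary TT, and the hypotheses concern only the TT unfoldings.

This gives two algorithms, **TT-DC-Par** (Theorem 3.1) and **TT-DC-Seq** (Theorem 3.2). The table compares them with (1) at TT ranks $r$ and constant success probability. The notation $\tilde O$ hides powers of $\log(dr)$.

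| Method | Incoherence assumed | Entries | Error bound |
|---|---|---|---|
| TT-PEID-Par [1] | right subspaces, computed bases | $\tilde O(dn\max\{\mu,\mu_U\}^2r^2)$, given a skeleton | (1), at least $\sum_k(2\sqrt n)^k\theta_k\Delta_k$ |
| TT-DC-Par (nonadaptive) | right and left subspaces | $\tilde O(dn\mu^2r^2)$ | $O(\sum_k\Delta_k)$ |
| TT-DC-Seq (adaptive) | right subspaces only | $\tilde O(dn\mu r^2)$ | $O(\Delta)$ |

Theorem 3.2 thus keeps only one of the three hypotheses of (1), replaces its right-hand side by a constant times the TTSVD bound, and saves a factor $\mu$ in entries up to logarithms. For $d,r\ge3$, $\mu\ge8$, and $n\ge\mu r$, Theorem 4.1 shows that both of our entry counts are optimal up to logarithms in their respective models. Proposition 4.2 shows that the algorithms had to change: TT-PEID-Par and TT-PEID-Seq can lose a factor of order $n^{(d-1)/2}/p$.

Several ingredients are borrowed. Balanced splitting is used to analyze TT-cross in [4, 5, 6], whereas here it also determines the samples and the joining matrices. Leverage score regression is standard [13], and it has been applied to tensor networks in [7, 14]. Projection onto a convex set is used to stop errors from compounding in [16], in the setting of low rank sequence distributions.

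Section 2 collects notation and sampling tools. Section 3 presents the algorithms and their error bounds, and section 4 states the lower bounds. The main proofs are in the appendices.

## 2 Tensor notations and basic tools for sampling

### 2.1 Tensor notations

Throughout, $\mathcal X\in\mathbb R^{n\times\cdots\times n}$ is nonzero, $d\ge2$, and arithmetic is exact. Multi-indices are ordered lexicographically. The unfolding $X_k\in\mathbb R^{n^k\times n^{d-k}}$ has row index $(i_1,\dots,i_k)$. We write $M^\dagger$ for the pseudo-inverse, $M_r$ for a rank-$r$ truncated SVD, and ON for orthonormal.

For $1\le k\le d-1$, fix a compact SVD $(X_k)_r=U_k\Sigma_kV_k^T$, so that $U_k$ and $V_k$ have at most $r$ columns. Set
$$E_k=X_k-(X_k)_r=X_k(I-V_kV_k^T),\qquad\Delta_k=\|E_k\|_F.$$
The following hypotheses have a parameter $\mu\ge1$.

**Assumption 2.1 (right incoherence).** $\|V_k(j,:)\|_2^2\le\mu r/n^{d-k}$ for all $k$ and $j$.

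**Assumption 2.2 (left incoherence).** $\|U_k(i,:)\|_2^2\le\mu r/n^k$ for all $k$ and $i$.

Assumption 2.1 is part of [1, Assumption C.5]. Nothing is assumed about the size or the spread of the residuals $E_k$.

### 2.2 Tensor-train format

A *train* with cores $\mathcal G_t\in\mathbb R^{s_{t-1}\times n\times s_t}$, $1\le t\le\ell$, is the $s_0n^\ell\times s_\ell$ matrix
$$G\big((\alpha,i_1,\dots,i_\ell),:\big)=\mathcal G_1(\alpha,i_1,:)\,\mathcal G_2(:,i_2,:)\cdots\mathcal G_\ell(:,i_\ell,:).$$
The TT format is the case $\ell=d$ and $s_0=s_d=1$. We call $G$ an *ON train* if $\sum_i\mathcal G_t(:,i,:)^T\mathcal G_t(:,i,:)=I$ for every $t$. Such a train has ON columns. A left-to-right sweep of thin QR factorizations turns any train into an ON train whose range contains the original range, without increasing any $s_t$ [2].

The *leverage distribution* of a matrix $G$ with $w$ ON columns gives row $i$ the probability $\|G(i,:)\|_2^2/w$. For an ON train it can be sampled without forming $G$ [14, 15]. Let $x$ be a uniformly random coordinate vector in $\mathbb R^{s_\ell}$. For $t=\ell,\dots,1$, draw $i_t$ with probability $\|\mathcal G_t(:,i_t,:)x\|_2^2/\|x\|_2^2$, and replace $x$ by $\mathcal G_t(:,i_t,:)x$. Finally, draw $\alpha$ with probability $x_\alpha^2/\|x\|_2^2$. The probabilities telescope to the required ones.

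### 2.3 A matrix prototype for sampled projections

Let $\pi$ be a probability vector of length $N$. A *sample of size $p$ from $\pi$* is a matrix $\Theta\in\mathbb R^{p\times N}$ with independent rows $e_i^T/\sqrt{p\pi_i}$, where $i\sim\pi$. For every fixed $F$,
$$\mathbb E\|\Theta F\|_F^2\le\|F\|_F^2.\tag{2}$$

We use the matrix Chernoff inequality [17, Theorem 1.1] in the following form. Let $H_1,\dots,H_p$ be independent positive semidefinite $w\times w$ matrices with $\|H_t\|_2\le\kappa/p$, and suppose $H=\sum_tH_t$ has mean $I$. Then, for $0<\gamma<1$,
$$\mathbb P\{\lambda_{\min}(H)\le1-\gamma\}\le we^{-\gamma^2p/(2\kappa)},\qquad\mathbb P\{\lambda_{\max}(H)\ge1+\gamma\}\le we^{-\gamma^2p/(3\kappa)}.\tag{3}$$

The next estimate is standard [13]. We prove it to fix the constants.

**Lemma 2.3 (sampled projection).** *Let $W$ have $w$ ON columns, with $\|W(i,:)\|_2^2\le\kappa\pi_i$ for all $i$. Let $0<\gamma<1$, and let $\Theta$ be a sample of size $p\ge\kappa/\gamma^2$ from $\pi$. Call $\Theta$ $\gamma$-stable for $W$ if $(\Theta W)^T\Theta W\succeq(1-\gamma)I$, and let $\chi$ indicate this event. Then $\mathbb P\{\chi=0\}\le we^{-\gamma^2p/(2\kappa)}$, and for every fixed $Z$,*
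$$\mathbb E\Big[\chi\,\|(\Theta W)^\dagger\Theta Z-W^TZ\|_F^2\Big]\le\frac{\gamma^2}{(1-\gamma)^2}\,\|(I-WW^T)Z\|_F^2.$$

*Proof.* The probability bound is (3). Put $F=(I-WW^T)Z$. When $\chi=1$, the matrix inside the norm equals $(W^T\Theta^T\Theta W)^{-1}W^T\Theta^T\Theta F$, and the inverse has norm at most $(1-\gamma)^{-1}$. The matrix $W^T\Theta^T\Theta F$ is a sum of $p$ independent terms $W(i,:)^TF(i,:)/(p\pi_i)$. Each has mean $W^TF/p=0$ and mean squared Frobenius norm at most $\kappa\|F\|_F^2/p^2$. ∎

We also use two elementary inequalities, valid for $0<\gamma<1$:
$$(x+y)^2\le\frac{x^2}{\gamma}+\frac{y^2}{1-\gamma},\qquad1+\frac{\gamma}{(1-\gamma)^2}\le\frac1{(1-\gamma)^2}.\tag{4}$$

## 3 Divide-and-conquer decomposition for tensor-train format

In this section $h=\lceil\log_2d\rceil$. Neither algorithm needs an initial skeleton or an estimate of the errors $\Delta_k$.

### 3.1 Dimension parallel approach

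The first algorithm reads nested, uniformly sampled fibers, all at once. It then connects them by matrices computed from norm-constrained least squares problems.

> **Algorithm 3.1 (TT-DC-Par).** Input: $\mathcal X$, rank $r$, sample size $p\ge r$, and a bound $\rho>1$.
>
> 1. Draw independent uniform multi-indices $a^1,\dots,a^p,b^1,\dots,b^p$ of length $d$.
> 2. For $1\le k\le d-1$, let $S_k\in\mathbb R^{p\times n^k}$ be the uniform sample given by the prefixes $(a_1^t,\dots,a_k^t)$. Let $T_k^T\in\mathbb R^{p\times n^{d-k}}$ be the uniform sample given by the suffixes $(b_{k+1}^t,\dots,b_d^t)$. Set $S_0=T_d=1$.
> 3. Evaluate $\Psi_k=(S_{k-1}\otimes I_n)X_kT_k$ for $1\le k\le d$, and $\Omega_k=S_kX_kT_k$ for $1\le k\le d-1$.
> 4. Return $\tilde{\mathcal X}=\mathrm{Join}(0,d)$.
>
> $\mathrm{Join}(j,k)$:
>
> 5. If $k=j+1$, return $\Psi_k$ as a three-way array. Otherwise set $m=\lfloor(j+k)/2\rfloor$.
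> 6. Reshape $\mathrm{Join}(j,m)$ into a matrix $\hat C$ with $p$ columns, and $\mathrm{Join}(m,k)$ into a matrix $\hat R$ with $p$ rows.
> 7. Return $A\hat R$, where $A$ is the minimizer described below of
> $$\|\hat C-A(\Omega_m)_r\|_F\quad\text{subject to}\quad\|A\|_2\le\rho.\tag{5}$$

Problem (5) reduces to a convex problem with at most $r^2$ unknowns. Write $(\Omega_m)_r=W_1\Lambda W_2^T$, where $W_1$ and $W_2$ have $r$ ON columns, and let $Q$ be an ON basis of the range of $\hat CW_2$. We take $A=Q\Gamma W_1^T$, where $\Gamma$ minimizes $\|Q^T\hat CW_2-\Gamma\Lambda\|_F$ subject to $\|\Gamma\|_2\le\rho$. If $\hat CW_2=0$, we take $A=0$. This solves (5), because every feasible $A'$ satisfies
$$\|\hat C-A'(\Omega_m)_r\|_F^2\ge\|\hat C(I-W_2W_2^T)\|_F^2+\|Q^T\hat CW_2-(Q^TA'W_1)\Lambda\|_F^2,$$
with equality when $A'$ has the form $Q\Gamma'W_1^T$. The analysis assumes that these small problems are solved exactly.

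The matrix $\hat CW_2$ is a train, so $Q$ and $Q^T\hat CW_2$ are obtained from a QR sweep. Moreover, $A=\hat CK_m$ for a $p\times p$ matrix $K_m$ of rank at most $r$. Hence
$$\tilde{\mathcal X}_{i_1,\dots,i_d}=\Psi_1(:,i_1,:)K_1\Psi_2(:,i_2,:)\cdots K_{d-1}\Psi_d(:,i_d,:)$$
has TT ranks at most $r$. By nestedness, $\Omega_k$ consists of rescaled entries of $\Psi_k$, so at most $dnp^2$ entries are read. All calls on the same level of the tree can run simultaneously.

**Theorem 3.1.** *Let Assumptions 2.1 and 2.2 hold. Let $\gamma,\delta\in(0,1)$, $\rho=(1-\gamma)^{-1}$, and $p\ge3\mu r\gamma^{-2}\log(4dr/\delta)$. There is an event $\mathcal E$ of probability at least $1-\delta$ such that the output of Algorithm 3.1 satisfies*
$$\Big(\mathbb E\big[1_{\mathcal E}\|\mathcal X-\tilde{\mathcal X}\|_F^2\big]\Big)^{1/2}\le\frac{9}{(1-\gamma)^{h+1}}\sum_{k=1}^{d-1}\Delta_k.$$
*In particular, for $\gamma=1/(10(h+1))$ the right-hand side is at most $10\sum_k\Delta_k$, and it suffices to read*
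$$O\big(dn\mu^2r^2\log^4d\,\log^2(dr/\delta)\big)$$
*entries, at positions that do not depend on $\mathcal X$.*

The proof is in Appendix A. Compared with (1), the weights $(2\sqrt{(r+p)n/p})^k$ and the factors $\theta_k$ have been replaced by one absolute constant.

### 3.2 Dimension sequential approach

If the rows are chosen adaptively, left incoherence becomes unnecessary and the local errors add in squares.

A *row selector at $j$* is a matrix $S$ with $n^j$ columns and one nonzero entry in each row. For $k\ge j$ we write $S^{(k)}=S\otimes I_{n^{k-j}}$. Every entry of $S^{(k)}X_k$ is then a rescaled entry of $\mathcal X$. The procedure $\mathrm{Basis}(S,j,k)$ returns an ON train with $k-j$ cores that approximates the column space of $S^{(k)}X_k$.

> **Algorithm 3.2 (TT-DC-Seq).** Input: $\mathcal X$, output rank $s\ge r$, and sample sizes $p,q$.
>
> 1. Compute $G=\mathrm{Basis}(1,0,d-1)$.
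> 2. Draw a sample $\Theta$ of size $p$ from the leverage distribution of $G$.
> 3. Return the cores of $G$, followed by the last core $(\Theta G)^\dagger\Theta X_{d-1}$.
>
> $\mathrm{Basis}(S,j,k)$:
>
> 4. If $k=j+1$, draw a uniform sample $\Theta$ of size $q$, and return the first $s$ left singular vectors in a full SVD of $S^{(k)}X_k\Theta^T$ (all of them if there are fewer than $s$).
> 5. Otherwise set $m=\lfloor(j+k)/2\rfloor$ and compute $G_1=\mathrm{Basis}(S,j,m)$.
> 6. Draw a sample $\Theta$ of size $p$ from the leverage distribution of $G_1$.
> 7. Compute $G_2=\mathrm{Basis}(\Theta S^{(m)},m,k)$.
> 8. Apply a QR sweep to $\big((\Theta G_1)^\dagger\otimes I_{n^{k-m}}\big)G_2$ to get an ON train $H$.
> 9. Return $(G_1\otimes I_{n^{k-m}})H$, whose cores are those of $G_1$ followed by those of $H$.

Every draw uses fresh randomness. The split $m=j+1$ would give fully nested rows, as in TT-PEID-Par. The split $m=k-1$ would draw every row set afresh, as in TT-PEID-Seq. Both lead to a recursion of depth about $d$, whereas the midpoint gives depth at most $h$.

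The output has TT ranks at most $s$. Entries are read only in lines 3 and 4, at most $dnpq$ in total. The SVDs, sampling steps, and QR sweeps take $O(dnp(q^2+ps+s^2\log d))$ operations.

**Theorem 3.2.** *Let Assumption 2.1 hold. Let $s\ge r$, $\gamma,\eta,\delta\in(0,1)$, and*
$$p\ge2s\gamma^{-2}\log(2ds/\delta),\qquad q\ge2\mu r\eta^{-2}\log(2dr/\delta).$$
*There is an event $\mathcal E$ of probability at least $1-\delta$ such that the output of Algorithm 3.2 satisfies*
$$\mathbb E\big[1_{\mathcal E}\|\mathcal X-\tilde{\mathcal X}\|_F^2\big]\le\frac{1+r/s}{(1-\eta)^2(1-\gamma)^{2(h+1)}}\sum_{k=1}^{d-1}\Delta_k^2.$$
*In particular, let $0<\varepsilon\le1$, $\eta=\varepsilon/8$, and $\gamma=\varepsilon/(8(h+1))$. Then the right-hand side is at most $(1+\varepsilon)(1+r/s)\Delta^2$, and it suffices to read*
$$O\big(dn\mu rs\,\varepsilon^{-4}\log^2d\,\log^2(ds/\delta)\big)$$
*entries.*

The proof is in Appendix B. At $s=r$, the root mean square bound is within a factor $\sqrt{2+2\varepsilon}$ of the TTSVD bound. At $s=\lceil r/\varepsilon\rceil$, the factor is $1+\varepsilon$.

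One can also keep $\gamma$ and $\eta$ fixed. At $s=r$ the algorithm then reads $O(dn\mu r^2\log^2(dr/\delta))$ entries, which is within the budget of (1) including the logarithms. The error factor becomes $O(d^c)$, where $c=\log_2\frac1{1-\gamma}$ can be made arbitrarily small.

### 3.3 Variants and extensions

Repetition removes the dependence of the error on the failure probability. We use the median selection rule of [19].

**Corollary 3.3.** *Let $\delta\in(0,1/2)$. Under Assumption 2.1, $\tilde O(dn\mu r^2)\log(1/\delta)$ entries suffice to compute a TT of ranks at most $r$ whose error is at most $15\Delta$ with probability at least $1-\delta$. Under Assumptions 2.1 and 2.2, $\tilde O(dn\mu^2r^2)\log(1/\delta)$ nonadaptive entries suffice for error at most $85\sum_k\Delta_k$, with the same ranks and probability.*

*Proof.* Apply the theorems with failure probability $1/8$. This gives $\mathbb E[1_{\mathcal E}\|\mathcal X-\tilde{\mathcal X}\|_F^2]\le b^2$, with $b=\sqrt3\,\Delta$ (take $s=r$ and $\varepsilon=1/2$) or $b=10\sum_k\Delta_k$. Call a run good if its error is at most $\sqrt8\,b$. By Markov's inequality, a run is good with probability at least $3/4$. By Hoeffding's inequality, more than half of $\lceil8\log(1/\delta)\rceil$ independent runs are good with probability at least $1-\delta$.

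Distances between outputs can be computed from their cores. Around each output, take the smallest closed ball containing more than half of the outputs, and return the center with the least radius. That radius is at most $2\sqrt8\,b$, and the ball contains a good output. The error is therefore at most $3\sqrt8\,b$. ∎

**Remark 3.4 (using an existing skeleton).** Line 4 of Algorithm 3.2 may sample from any fixed distribution $\pi_k$. The proof of Theorem 3.2 is unchanged, with $\mu r$ replaced by any $\kappa$ such that $\|V_k(j,:)\|_2^2\le\kappa\pi_k(j)$ for all $j$ and $k$. Given a skeletonized TT approximation, one can average the uniform distribution with the leverage distribution of the row space of its $k$th unfolding. Then $\kappa=2\mu r$ is admissible under Assumption 2.1, however poor the skeleton is. If these row spaces equal the ranges of the $V_k$, then $\kappa=2r$ is admissible.

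## 4 Lower bounds

We consider randomized algorithms that access $\mathcal X$ only through its entries and may use unlimited computation. An algorithm is *nonadaptive* if the positions it reads depend only on its random seed. It is *exact* on a class of tensors if it returns each input from that class with probability at least $2/3$.

A guarantee $\|\mathcal X-\tilde{\mathcal X}\|_F\le c\sum_k\Delta_k$ that holds with probability $2/3$, for any finite $c$, forces exactness when the TT ranks are at most $r$. The following bounds therefore apply to all such guarantees.

**Theorem 4.1.** *Let $d\ge3$, $r\ge3$, $\mu\ge8$, and $n\ge\mu r$. Let $\mathfrak C_1$ be the class of tensors of TT ranks at most $r$ that satisfy Assumption 2.1. Let $\mathfrak C_2$ be the subclass that also satisfies Assumption 2.2. Suppose an algorithm reads at most $N$ entries.*

1. *If it is exact on $\mathfrak C_1$, then $N\ge dn\mu r^2/400$.*
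2. *If it is nonadaptive and exact on $\mathfrak C_2$, then $N\ge dn\mu^2r^2/400$.*
3. *If it is nonadaptive and exact on $\mathfrak C_1$, then $N\ge n^{d-2}/3$.*

Parts 1 and 2 match Theorems 3.2 and 3.1 up to logarithms. Part 3 shows that left incoherence cannot be dropped from Theorem 3.1, and that adaptivity cannot be dropped from Theorem 3.2. The restriction $n\ge\mu r$ is already implied by the side conditions of [1, Assumption C.5]. The proof is in Appendix C.

Finally, no sharper analysis of the two one-sided algorithms of [1] could give bounds like ours with polynomial oversampling.

**Proposition 4.2.** *Let $r=1$ and $n\ge8$. Let all entries of $\mathcal X$ equal $1$, except that $\mathcal X_{1,\dots,1}=2$. Then $\Delta_k\le1$, and Assumptions 2.1 and 2.2 hold with $\mu=4$. Run TT-PEID-Par or TT-PEID-Seq with the pivots from complete pivoting, and with dominant singular vectors as bases. For every choice of oversampling sets of size at most $p$, the computed bases have coherence at most $4$, and*
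$$\|\mathcal X-\tilde{\mathcal X}\|_F\ge\frac{n^{(d-1)/2}}{2(p+1)}.$$

The proof is in Appendix D.

**Remark 4.3 (scope).** The optimality claims concern the number of entries. We do not know whether the logarithmic factors are needed, or whether the constant $\sqrt2$ at $s=r$ can be lowered at the same cost. We also do not know whether a nonadaptive method can replace $\sum_k\Delta_k$ by $\Delta$ within the budget of Theorem 3.1.

## Appendix A. Error analysis of TT-DC-Par

### A.1 Setup

For $0\le j<k\le d$, let $\mathcal Z_{j,k}$ be the tensor obtained from $\mathcal X$ by applying $S_j$ to the first $j$ modes and $T_k$ to the last $d-k$ modes. Thus $\mathcal Z_{0,d}=\mathcal X$ and $\mathcal Z_{k-1,k}=\Psi_k$. Put
$$e(j,k)=\|\mathcal Z_{j,k}-\mathrm{Join}(j,k)\|_F.$$

Each $m\in\{1,\dots,d-1\}$ is the split point of exactly one call $\mathrm{Join}(j,k)$. For that call, set $S'=S_j\otimes I_{n^{m-j}}$ and $T'=I_{n^{k-m}}\otimes T_k$, and define
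$$Z=S'X_mT',\qquad C=S'X_mT_m,\qquad R=S_mX_mT',\qquad\Omega=S_mX_mT_m.$$
The first three matrices are reshapings of $\mathcal Z_{j,k}$, $\mathcal Z_{j,m}$, and $\mathcal Z_{m,k}$. Let $Z_0,C_0,R_0,\Omega_0$ be the same matrices with $(X_m)_r$ in place of $X_m$. Write $f_Z=\|Z-Z_0\|_F$, define $f_C,f_R,f_\Omega$ likewise, and put
$$\phi_m=f_Z+f_C+f_R+6f_\Omega.$$

Let $\mathcal E$ be the event that, for every $m$, the sample $S_m$ is $\gamma$-stable for $U_m$, the sample $T_m^T$ is $\gamma$-stable for $V_m$, and
$$\|S'U_m\|_2^2\le1+\gamma,\qquad\|T'^TV_m\|_2^2\le1+\gamma.$$

### A.2 Deterministic master bound

**Lemma A.1 (joining step).** *On $\mathcal E$, every call with $k>j+1$ satisfies*
$$e(j,k)\le\rho\big(e(j,m)+e(m,k)\big)+\rho^2\phi_m.$$

*Proof.* Define
$$A_*=S'U_m(S_mU_m)^\dagger,\qquad D=\big(T'^TV_m(T_m^TV_m)^\dagger\big)^T.$$
On $\mathcal E$, both have spectral norm at most $\sqrt{(1+\gamma)/(1-\gamma)}\le\rho$. Since $S_mU_m$ and $T_m^TV_m$ have full column rank,
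$$A_*\Omega_0=C_0,\qquad A_*R_0=Z_0,\qquad\Omega_0D=R_0.$$
It follows that
$$Z-A\hat R=(Z-Z_0)+(A_*-A)\Omega_0D+A(R_0-\hat R).\tag{A.1}$$
The first term has norm $f_Z$, and the last has norm at most $\rho(f_R+e(m,k))$.

For the middle term, note that $\Omega_0$ has rank at most $r$. Therefore $\|\Omega-\Omega_r\|_F\le f_\Omega$, and $\|\Omega_r-\Omega_0\|_F\le2f_\Omega$. By (5), $A\Omega_r$ is the point nearest to $\hat C$ in the compact convex set $\{A'\Omega_r:\|A'\|_2\le\rho\}$. This set contains $A_*\Omega_r$, and the nearest-point map is nonexpansive. Hence
$$\|(A_*-A)\Omega_r\|_F\le\|A_*\Omega_r-\hat C\|_F\le2\rho f_\Omega+f_C+e(j,m).$$
As $\|A_*-A\|_2\le2\rho$, replacing $\Omega_r$ by $\Omega_0$ adds at most $4\rho f_\Omega$. The middle term of (A.1) thus has norm at most $\rho(e(j,m)+f_C+6\rho f_\Omega)$. Adding the three bounds proves the lemma. ∎

The calls with $k=j+1$ have zero error, and every other call has at most $h-1$ ancestors. Unrolling Lemma A.1 gives
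$$\|\mathcal X-\tilde{\mathcal X}\|_F\le\rho^{h+1}\sum_{m=1}^{d-1}\phi_m\quad\text{on }\mathcal E.\tag{A.2}$$

### A.3 Proof of Theorem 3.1

We first bound the probability of $\mathcal E$. For $1\le j\le m$, the Gram matrix of $(S_j\otimes I_{n^{m-j}})U_m$ is $\sum_{t=1}^pH_t$, where
$$H_t=\frac{n^j}{p}\sum_cU_m\big((a_1^t,\dots,a_j^t,c),:\big)^T\,U_m\big((a_1^t,\dots,a_j^t,c),:\big)$$
and $c$ runs over the $n^{m-j}$ continuations. These matrices are independent and have mean $I/p$. Assumption 2.2 gives $\|H_t\|_2\le\mu r/p$.

So (3) applies to $S_mU_m$, and to $S'U_m$ when $j\ge1$. When $j=0$, we have $S'U_m=U_m$ and there is nothing to prove. Assumption 2.1 handles $V_m$ in the same way. Each of the $4(d-1)$ conditions in $\mathcal E$ fails with probability at most $re^{-\gamma^2p/(3\mu r)}\le\delta/(4d)$. Hence $\mathbb P(\mathcal E)\ge1-\delta$.

Next, $\mathbb E[S_j^TS_j]=I$ and $\mathbb E[T_kT_k^T]=I$, and the $S_j$ are independent of the $T_k$. Therefore
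$$\mathbb Ef_Z^2=\mathbb E\|S'E_mT'\|_F^2=\Delta_m^2,$$
and the same holds for $f_C$, $f_R$, and $f_\Omega$. Minkowski's inequality gives $(\mathbb E\phi_m^2)^{1/2}\le9\Delta_m$, and applying it to (A.2) proves the error bound. For $\gamma=1/(10(h+1))$, Bernoulli's inequality gives $(1-\gamma)^{h+1}\ge9/10$. The entry count is $dnp^2$ with the smallest admissible $p$. ∎

## Appendix B. Error analysis of TT-DC-Seq

### B.1 Setup

A sample in line 4 is *good* if it is $\eta$-stable for $V_k$. A sample in line 2 or 6 is *good* if it is $\gamma$-stable for the train from which it is drawn. Let $\mathcal E$ be the event that all $2(d-1)$ samples are good.

Conditionally on all earlier draws, Lemma 2.3 applies with $\kappa=\mu r$ in line 4, and with $\kappa=s$ in lines 2 and 6. Each sample is therefore bad with probability at most $\delta/(2d)$, and $\mathbb P(\mathcal E)\ge1-\delta$. We write
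$$\alpha=\frac{1+r/s}{(1-\eta)^2},\qquad\beta=\frac1{(1-\gamma)^2}.$$

### B.2 Truncation and column sampling

The first lemma is what removes the factors $\theta_k$ in (1). It is a counting argument of the kind used for hard thresholding in [18].

**Lemma B.1 (truncation).** *Let $P$ be the orthogonal projector onto the first $s\ge r$ left singular vectors of $Y$. If $Q$ is an orthogonal projector of rank at most $r$, then*
$$\|(I-P)YQ\|_F^2\le\frac rs\,\|Y(I-Q)\|_F^2.$$

*Proof.* The left side vanishes if $\operatorname{rank}Y\le s$. Otherwise write the SVD as $Y=\sum_i\sigma_iu_iv_i^T$, and set $t_i=\|Qv_i\|_2^2\in[0,1]$ and $t=\sum_{i>s}t_i$. The left side equals $\sum_{i>s}\sigma_i^2t_i\le\sigma_s^2t$. Since $\sum_it_i\le r$, and in particular $t\le r$,
$$\|Y(I-Q)\|_F^2\ge\sigma_s^2\sum_{i\le s}(1-t_i)\ge\sigma_s^2(s-r+t)\ge\sigma_s^2\,\frac{st}{r}.\qquad∎$$

**Lemma B.2 (one core).** *Fix a row selector $S$ at $k-1$. Let $G$ be the output of line 4, and let $\chi$ indicate that its sample is good. Then*
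$$\mathbb E\big[\chi\,\|(I-GG^T)S^{(k)}X_k\|_F^2\big]\le\alpha\,\|S^{(k)}E_k\|_F^2.$$

*Proof.* Write $Z=S^{(k)}X_k$, $V=V_k$, $P=GG^T$, and $F=Z(I-VV^T)=S^{(k)}E_k$. By orthogonality,
$$\|(I-P)Z\|_F^2\le\|(I-P)ZV\|_F^2+\|F\|_F^2.\tag{B.1}$$

Put $Y=Z\Theta^T$, $W=\Theta V$, $Q=WW^\dagger$, and $\hat M=Y(W^\dagger)^T$. From $Y=ZVW^T+F\Theta^T$ we get $Y(I-Q)=F\Theta^T(I-Q)$. We also have $\hat M=YQ(W^\dagger)^T$, and $\|W^\dagger\|_2^2\le(1-\eta)^{-1}$ when $\chi=1$. Lemma B.1 and (2) then give
$$\mathbb E\big[\chi\|(I-P)\hat M\|_F^2\big]\le\frac{r/s}{1-\eta}\|F\|_F^2.$$
Lemma 2.3, applied to $V$ and $Z^T$, gives
$$\mathbb E\big[\chi\|\hat M-ZV\|_F^2\big]\le\frac{\eta^2}{(1-\eta)^2}\|F\|_F^2.$$
Combining these by the first inequality in (4),
$$\mathbb E\big[\chi\|(I-P)ZV\|_F^2\big]\le\frac{\eta+r/s}{(1-\eta)^2}\|F\|_F^2.$$
Insert this into (B.1) and use the second inequality in (4). ∎

### B.3 Master bound for the recursion

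**Lemma B.3.** *Fix a row selector $S$ at $j$, and let $j<k\le d-1$ with $k-j\le2^\ell$. Let $G=\mathrm{Basis}(S,j,k)$, and let $\chi$ indicate that all samples drawn during this call are good. Then*
$$\mathbb E\big[\chi\,\|(I-GG^T)S^{(k)}X_k\|_F^2\big]\le\alpha\beta^\ell\sum_{t=j+1}^k\|S^{(t)}E_t\|_F^2.$$

*Proof.* We use induction on $\ell$, for all selectors at once. The case $k=j+1$ is Lemma B.2. Otherwise both recursive calls have length at most $2^{\ell-1}$.

Let a bar denote the Kronecker product with $I_{n^{k-m}}$. Put $Z=S^{(k)}X_k$ and $M=(\Theta G_1)^\dagger$. Note that $Z$ is a reshaping of $Z'=S^{(m)}X_m$, and that the second call works on $\bar\Theta Z$. Define
$$e_1=\|(I-G_1G_1^T)Z'\|_F,\qquad e_2=\|(I-G_2G_2^T)\bar\Theta Z\|_F,\qquad\nu=\|M\Theta Z'-G_1^TZ'\|_F.$$
Since $G=\bar G_1H$, the Pythagorean theorem gives
$$e^2:=\|(I-GG^T)Z\|_F^2=e_1^2+\|(I-HH^T)\bar G_1^TZ\|_F^2.$$
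Now decompose
$$\bar G_1^TZ=(\bar G_1^T-\bar M\bar\Theta)Z+\bar M(I-G_2G_2^T)\bar\Theta Z+\bar MG_2G_2^T\bar\Theta Z.$$
The first term has norm $\nu$. By line 8, the columns of the last term lie in the range of $H$. Hence
$$e^2\le e_1^2+(\nu+\|M\|_2e_2)^2.$$

Factor $\chi=\chi_1\chi_\Theta\chi_2$ according to lines 5, 6, and 7. When $\chi_\Theta=1$ we have $\|M\|_2^2\le(1-\gamma)^{-1}$, so (4) gives
$$\chi e^2\le\chi_1\big(e_1^2+\gamma^{-1}\chi_\Theta\nu^2\big)+\beta\chi_2e_2^2.$$
Conditionally on the first call, Lemma 2.3 bounds the mean of $\chi_\Theta\nu^2$ by $\gamma^2\beta e_1^2$. Since $1+\gamma\beta\le\beta$ by (4),
$$\mathbb E[\chi e^2]\le\beta\big(\mathbb E[\chi_1e_1^2]+\mathbb E[\chi_2e_2^2]\big).\tag{B.2}$$

The induction hypothesis bounds $\mathbb E[\chi_1e_1^2]$ by $\alpha\beta^{\ell-1}\sum_{t=j+1}^m\|S^{(t)}E_t\|_F^2$. Conditionally on the first call and on $\Theta$, the matrix $\Theta S^{(m)}$ is a fixed row selector at $m$. The induction hypothesis therefore also gives
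$$\mathbb E[\chi_2e_2^2]\le\alpha\beta^{\ell-1}\sum_{t=m+1}^k\mathbb E\big\|(\Theta\otimes I_{n^{t-m}})S^{(t)}E_t\big\|_F^2\le\alpha\beta^{\ell-1}\sum_{t=m+1}^k\|S^{(t)}E_t\|_F^2.$$
The last step is (2), applied conditionally on $G_1$ to a reshaping of the fixed matrix $S^{(t)}E_t$. Substituting both bounds into (B.2) completes the induction. ∎

### B.4 Proof of Theorem 3.2

Let $G$ and $\Theta$ be as in lines 1 and 2. The output has unfolding $G(\Theta G)^\dagger\Theta X_{d-1}$, so
$$\|\mathcal X-\tilde{\mathcal X}\|_F^2=\|(I-GG^T)X_{d-1}\|_F^2+\|(\Theta G)^\dagger\Theta X_{d-1}-G^TX_{d-1}\|_F^2.$$
Apply Lemma 2.3 conditionally on line 1, and then Lemma B.3 with $S=1$ and $\ell=h$. This gives
$$\mathbb E\big[1_{\mathcal E}\|\mathcal X-\tilde{\mathcal X}\|_F^2\big]\le(1+\gamma^2\beta)\,\alpha\beta^h\Delta^2\le\alpha\beta^{h+1}\Delta^2.$$
For the stated values of $\eta$ and $\gamma$,
$$(1-\eta)^2(1-\gamma)^{2(h+1)}\ge1-\varepsilon/2\ge(1+\varepsilon)^{-1}.$$
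The entry count is $dnpq$ with the smallest admissible $p$ and $q$. ∎

## Appendix C. Proof of Theorem 4.1

Hiding information in a small block is a standard device in matrix completion [11, 20]. Here the examples must also supply a factor $d$ and keep every unfolding incoherent.

In this appendix the indices run over $\{0,\dots,n-1\}$. For an integer $2\le g\le n$, let $J_1,\dots,J_g$ be disjoint index sets of size $\lfloor n/g\rfloor$. Then $2\le n/|J_b|\le2g$.

### C.1 Parts 1 and 3

Put $\ell=r-2$ and $g=\lfloor\mu r/4\rfloor$. For $1\le a\le\ell$ and $1\le c\le n-1$, let
$$\varphi_a(c)=\sqrt2\cos\frac{\pi a(c-1/2)}{n-1}.$$
Since $\ell\le n-2$, these functions are orthonormal and have mean zero under the uniform distribution of $c$. For a string $y$, set $v_a(y)=\varphi_a(c)$ if $c$ is the first nonzero symbol of $y$, and $v_a(y)=0$ if there is none. Define
$$\mathcal X^0_{i_1,\dots,i_d}=\begin{cases}v_{i_1}(i_2,\dots,i_{d-1}),&1\le i_1\le\ell,\\0,&\text{otherwise.}\end{cases}$$

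For $\omega=(a,t,c,b)$ with $1\le a\le\ell$, $2\le t\le d-1$, $1\le c\le n-1$, and $1\le b\le g$, let
$$O_\omega=\{i:\ i_1=a,\ i_2=\dots=i_{t-1}=0,\ i_t=c,\ i_d\in J_b\},\qquad\mathcal X^\omega=\mathcal X^0+\tau1_{O_\omega}.$$
The sets $O_\omega$ are nonempty and pairwise disjoint.

**Lemma C.1.** *For sufficiently small $\tau>0$, the tensor $\mathcal X^0$ and all the $\mathcal X^\omega$ belong to $\mathfrak C_1$.*

*Proof.* Fix $k$, and view the rows of the $k$th unfolding as functions of $y=(i_{k+1},\dots,i_d)$ under the uniform probability measure. For a space $L$ of such functions, let
$$\kappa(L)=\max_y\sum_f\frac{f(y)^2}{\mathbb Ef^2},$$
where $f$ runs over an orthogonal basis of $L$. This quantity does not depend on the basis, and it is monotone under inclusion. It suffices to place the rows in a space $L$ with $\dim L\le r$ and $\kappa(L)\le\mu r$.

For $k\le d-2$, the functions $v_a(i_{k+1},\dots,i_{d-1})$ are orthogonal to each other and to every function of $i_d$. They satisfy $v_a^2\le2$ and $\mathbb Ev_a^2=1-n^{-(d-1-k)}\ge1/2$. Together they contribute at most $4\ell$ to $\kappa$. For $k=d-1$ they vanish and are omitted.

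Row $(a,0,\dots,0)$ of $X_k^0$ equals $v_a$ for $1\le a\le\ell$, and all other rows are constant. So the rows of $X_k^0$, and those of $X_k^\omega$ for $k\ge t$, lie in the span of the $v_a$, of $1_{J_b}(i_d)$, and of $1-1_{J_b}(i_d)$. This space has dimension at most $r$, and
$$\kappa\le4\ell+n/|J_b|\le4r+\mu r/2\le\mu r.$$

For $k<t$, the perturbation changes only row $(a,0,\dots,0)$, from $v_a$ to some $v_a+\tau u$. The rows then lie in the span of $1$, $v_a+\tau u$, and the other $v_{a'}$. At $\tau=0$ these $\ell+1$ functions are linearly independent, and their span has $\kappa\le4\ell+1<\mu r$. By continuity, $\kappa\le\mu r$ for small $\tau$. There are only finitely many pairs $(k,\omega)$, so one $\tau$ works for all. ∎

With the same seed, an algorithm returns the same output on $\mathcal X^0$ and $\mathcal X^\omega$ unless its run on $\mathcal X^0$ reads an entry of $O_\omega$. Exactness on both inputs forces this to happen with probability at least $1/3$. Summing over the disjoint sets $O_\omega$ gives
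$$N\ge\tfrac13(r-2)(d-2)(n-1)\lfloor\mu r/4\rfloor\ge\frac13\cdot\frac r3\cdot\frac d3\cdot\frac n2\cdot\frac{\mu r}5=\frac{dn\mu r^2}{270}.$$
This proves part 1.

For part 3, note that relabeling the symbols within each mode preserves $\mathfrak C_1$. Take $t=d-1$ and relabel. For every string $w$ of length $d-2$, we obtain two distinct members of $\mathfrak C_1$ that differ only where $(i_2,\dots,i_{d-1})=w$. An exact nonadaptive algorithm must read such a position with probability at least $1/3$. Its positions do not depend on the input, so summing over $w$ gives $N\ge n^{d-2}/3$.

### C.2 Part 2

Now put $g=\lfloor\mu r/2\rfloor$ and $g'=g-r+1\ge\mu r/3$. Choose $a,b\in\{1,\dots,g'\}$ and sign vectors $f_2,\dots,f_{d-1}\in\{\pm1\}^n$ with $f_k(0)=1$. Define
$$\mathcal X_{i_1,\dots,i_d}=1_{J_a}(i_1)\,1_{J_b}(i_d)\prod_{k=2}^{d-1}f_k(i_k)+\sum_{c=g'+1}^g1_{J_c}(i_1)\,1_{J_c}(i_d).$$
Each unfolding consists of $r$ rank-one sign blocks on disjoint sets of rows and of columns. Each block occupies at least a fraction $1/(2g)\ge1/(\mu r)$ of the rows and of the columns. Hence $\mathcal X\in\mathfrak C_2$. For each pair $(a,b)$ there are $2^D$ distinct tensors, where $D=(d-2)(n-1)\ge dn/6$.

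Fix the seed, and with it the positions that are read. Suppose fewer than $D$ of these have $(i_1,i_d)\in J_a\times J_b$. Then the tensors for that pair produce at most $2^{D-1}$ different lists of answers, so at most half of them are returned correctly. At most $N/D$ pairs receive $D$ or more positions. Averaging over the tensors and the seed gives
$$\frac23\le\frac12+\frac{N}{Dg'^2}.$$
Therefore $N\ge Dg'^2/6\ge dn\mu^2r^2/324$. ∎

## Appendix D. A baseline bound for the unweighted algorithms

*Proof of Proposition 4.2.* The all-ones tensor has rank one and is at distance $1$ from $\mathcal X$, so $\Delta_k\le1$. By the Perron–Frobenius theorem, the dominant singular vectors of a matrix with entries in $[1,2]$ are positive up to sign. Each is proportional to the image of the other under the matrix or its transpose, so its entries differ by a factor of at most $2$. Its coherence is thus at most $4$. This covers the unfoldings and all the blocks below. Complete pivoting selects the entry $(1,\dots,1)$ in every unfolding.

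List the pivot coordinate first. Call a vector *peaked* if, up to sign, it is positive and its first coordinate is largest. The dominant left singular vector of a block $\mathbf 1\mathbf 1^T+te_1e_1^T$ with $0<t\le1$ is peaked. Both algorithms compute the last core as
$$u^\dagger X_{d-1}(\mathcal S,:),$$
where $\mathcal S$ consists of the pivot row and at most $p$ other rows. We claim that $u$ is peaked.

In TT-PEID-Par [1, Algorithm 3.1], every sampled block has the form above with $t=1$, and $u$ is the restriction of the last basis to $\mathcal S$.

In TT-PEID-Seq [1, Algorithm 3.2], the first block has this form. Suppose the first $j$ cores are peaked. Then so is the vector $F_{\le j}$ of products of their entries on the selected rows. The next block is obtained by applying $F_{\le j}^\dagger$ to those rows, so it is a multiple of a block of the same form, with $t=F_{\le j}(1)/\sum_iF_{\le j}(i)$. By induction, $u=F_{\le d-1}$ is peaked.

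The last core is therefore a multiple of $\mathbf 1^T+te_1^T$, where
$$t=\frac{u_1}{\sum_iu_i}\in\Big[\frac1{p+1},1\Big].$$
Every row of $\tilde X_{d-1}$ lies on the line spanned by this vector. The squared distance from $\mathbf 1^T$ to that line is
$$n-\frac{(n+t)^2}{n+2t+t^2}=\frac{(n-1)t^2}{n+2t+t^2}\ge\frac{t^2}2.$$
At least $n^{d-1}/2$ rows of $X_{d-1}$ equal $\mathbf 1^T$. Hence $\|\mathcal X-\tilde{\mathcal X}\|_F^2\ge n^{d-1}/(4(p+1)^2)$. ∎
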